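# The Values of Oriented Percolation Markov Decision Processes Are Well Ordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix a bounded, non-degenerate payoff distribution and ask which numbers occur as the value of an oriented percolation Markov decision process (PMDP), as the dimension and the finite action set vary. For i.i.d. payoffs on the edges or on the vertices, we prove that these numbers form a well-ordered set. Below the maximal payoff, each value comes from finitely many action sets up to isomorphism, and the $d$-th derived set consists exactly of the values of action sets of dimension greater than $d$. If the distribution has no atom at its maximum, the order type is $\omega^\omega$, and for $d\ge2$ the point-to-level constant of $d$-dimensional last-passage percolation occupies position $\omega^{d-1}$. The main step is a strict inequality: an oriented projection of an action set to a lower dimension has a smaller value, unless its value is already the maximal payoff. We also prove that the preorder comparing one-dimensional action sets through their values for Bernoulli vertex payoffs is a well-quasi-order.

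**Contents.** 1. Introduction. 2. Model and main results. 3. Continuity in the action set. 4. Strict dimensional lifting. 5. Proof of the well-ordering theorem. 6. The preorder in dimension 1. 7. Connection with last-passage and oriented percolation. 8. Perspectives.

## 1 Introduction

In the *percolation games* of Garnier and Ziliotto [5], two players move a token through $\mathbb Z^d$ and collect random payoffs that are all visible from the start. González García and Vigeral [7] studied the one-player case under the name of *percolation Markov decision processes* (PMDPs). A PMDP is specified by a finite action set $I\subset\mathbb Z^d$ and a distribution $F$ for the i.i.d. payoffs. When $I$ is *oriented*, that is, when all actions make progress in a common direction, the best long-run average payoff is a constant $v(I)$. It is the point-to-level constant of directed last-passage percolation (LPP) with step set $I$ [6].

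Two findings of [7] concern the dependence of $v(I)$ on $I$. The first is *dimensional lifting*: the values of the one-dimensional sets $\{1,m\}$ converge to the value of the planar set $\{e_1,e_2\}$. The second is that the preorder obtained by comparing Bernoulli values in dimension 1 is not total.

Dimensional lifting exhibits one value as a limit of others, which suggests looking at all of them together. *For a fixed $F$, what does the set of all values look like?* Hardly any of its elements can be computed. Nevertheless, Theorem 2.3 shows that the set is well ordered, so there is a gap immediately above every value. Below the maximal payoff, dimensional lifting accounts for all accumulation points, and the order of accumulation at a value determines the largest dimension in which that value occurs. When $F$ has no atom at its maximum, the order type is $\omega^\omega$.

This is the structure found by Jørgensen and Thurston for the volumes of hyperbolic 3-manifolds (see [8]). Projecting an action set plays the part of Dehn filling. We borrow their general scheme, which combines compactness with a strict inequality, and which Fujiwara and Sela [4] also used for growth rates in hyperbolic groups. Our compactness comes from the space of marked abelian groups, as used by Martineau and Tassion [13] to prove locality of the percolation threshold.

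The main work is the strict inequality, Theorem 2.2. For undirected percolation thresholds, monotonicity under covering maps is due to Benjamini and Schramm [1], and strict monotonicity to Martineau and Severo [12]. Martineau, Poudevigne-Auboiron and Rax [11] gave a coupling proof of the latter for bond percolation. For oriented percolation, de Lima, Ungaretti and Vares [10] showed that the threshold of $\mathbb Z^d$ strictly decreases with $d$. For passage times, the closest result we know is Mikami's non-strict covering inequality in first-passage percolation [14]. The strict inequality of van den Berg and Kesten [2] changes the distribution and keeps the graph fixed. The non-strict part of Theorem 2.2 is a variant of [1, 11, 14]. To our knowledge, the strict part is new.

Finally, Theorem 2.4 shows that the preorder of [7], although not total, has no infinite antichain.

**Outline of the paper.** Section 2 presents the model and the results. Section 3 proves compactness and continuity, and Section 4 the strict inequality. Section 5 combines them. Section 6 treats the preorder, Section 7 locates classical percolation quantities in the set of values, and Section 8 lists open questions.

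**Notation.** We write $\mathbb N_+$ for the positive integers, $e_1,\dots,e_d$ for the standard basis and $\omega$ for the first infinite ordinal. The letter $C$ denotes a universal constant that may change between lines. For a word $w=a_1\cdots a_n$ whose letters are vectors, we put $|w|=n$, $\bar w(t)=a_1+\dots+a_t$ and $\bar w=\bar w(n)$. Products and powers of words are concatenations.

## 2 Model and main results

### 2.1 The model

Fix a bounded distribution $F$ that is not a point mass. After an affine change of payoffs, we assume throughout that $F$ is carried by $[0,1]$ and that $1$ belongs to its support.

An *action set* is a nonempty finite set $I\subset\mathbb Z^d$, for some $d\geq 1$. Playing $a\in I$ at the state $z$ earns $g(z,a)$ and moves the token to $z+a$. We fix one of two models.

- *Edge payoffs:* the variables $g(z,a)$ are i.i.d. with law $F$.
- *Vertex payoffs:* $g(z,a)=g(z)$, where the variables $g(z)$ are i.i.d. with law $F$.

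In [7], vertex payoffs are collected on arrival. This changes the total payoff of any path by at most $1$, and so does not affect the value.

The set $I$ is *oriented* if some vector $u$ satisfies $u\cdot a>0$ for all $a\in I$. Equivalently, no nonempty word over $I$ has sum $0$ [7, Lemma 2.5]. We call $u\cdot z$ the *height* of $z$. For $w=a_1\cdots a_n$, set
$$g(z,w)=\sum_{t=0}^{n-1}g(z+\bar w(t),a_{t+1}),\qquad V^I_n(z)=\max_{w\in I^n}g(z,w),\qquad V_n^I=V_n^I(0).$$
If $I$ is oriented, then $V_n^I/n$ converges almost surely, hence in $L^1$, to a constant $v(I)$ [5, Theorem 2.1]. The value is nondecreasing under inclusion, and $v(I)\ge\mathbb Eg>0$.

Little is lost by considering only oriented sets, since every other action set except $\{0\}$ has value $1$ [7, Theorem 2.9].

### 2.2 Projections of action sets

**Definition 2.1.** Let $\langle I\rangle$ be the group generated by $I$, and let $\dim I$ be its rank. A *projection* of $I$ onto $J$ is a homomorphism $\phi:\langle I\rangle\to\langle J\rangle$ with $\phi(I)=J$. If some projection is injective, then $I$ and $J$ are *isomorphic*.

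A projection is injective exactly when $\dim I=\dim J$. Otherwise all its fibres are infinite. Isomorphic oriented sets have the same value, and two subsets of $\mathbb N_+$ are isomorphic exactly when they are proportional. As an example, $(x,y)\mapsto x+my$ projects $\{e_1,e_2\}$ onto $\{1,m\}$.

### 2.3 Main results

**Theorem 2.2.** *Let $I$ and $J$ be oriented, and suppose that $I$ projects onto $J$. Then $v(J)\le v(I)$. If moreover $\dim J<\dim I$ and $v(J)<1$, then $v(J)<v(I)$.*

Both conditions for strictness are clearly necessary. To state the main result, define
$$\mathcal V_d=\{v(I): I\text{ oriented},\ \dim I\ge d\}\cap[0,1),\qquad \mathcal V=\mathcal V_1 .$$

**Theorem 2.3.**

1. *The set $\mathcal V$ is well ordered. Each of its elements is the value of only finitely many oriented action sets up to isomorphism.*
2. *For every $d\ge1$, the set of accumulation points of $\mathcal V_d$ in $[0,1)$ is $\mathcal V_{d+1}$. Moreover, $\mathcal V$ is closed in $[0,1)$, and the elements of $\mathcal V$ that come from one-dimensional action sets are dense in it.*
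3. *If $F(\{1\})=0$, then every oriented action set has value less than $1$, and $\mathcal V$ has order type $\omega^\omega$.*

For the last result, let $v^I(p)$ be the value with Bernoulli($p$) vertex payoffs. Following [7, Definition 5.5], for nonempty finite $I,J\subset\mathbb N_+$ we write $I\preceq J$ if $v^I(p)\le v^J(p)$ for all $p\in[0,1]$.

**Theorem 2.4.** *Every infinite sequence $(I_j)$ of pairwise non-proportional nonempty finite subsets of $\mathbb N_+$ has a subsequence along which $v^{I_j}(p)$ is strictly increasing, simultaneously for all $p\in(0,1)$. In particular, $\preceq$ is a well-quasi-order: it has no infinite antichain and no infinite strictly decreasing sequence.*

## 3 Continuity in the action set

### 3.1 Finite-horizon estimates

We use Talagrand's inequality [3, Theorem 7.12]. If $X$ has independent coordinates in $[0,1]$, and $f$ is convex and $\sigma$-Lipschitz for the Euclidean norm, then $f(X)$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(4\sigma^2)}$.

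An oriented path never revisits a state. Hence, for a nonempty set $W$ of words of length at most $n$ and a deterministic function $\psi$, the variable $Z=\max_{w\in W}(g(z,w)+\psi(w))$ is a convex $\sqrt n$-Lipschitz function of independent payoffs. The sub-Gaussian tail gives a universal $C_0$ such that
$$\ln\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le C_0\lambda^2n\qquad(\lambda\ge0).$$
Call any variable satisfying this bound *$n$-concentrated*. A sum of $K$ independent $n$-concentrated variables is $Kn$-concentrated. If $Z_1,\dots,Z_\ell$ are $n$-concentrated, then Jensen's inequality and optimization in $\lambda$ give
$$\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+C\sqrt{n\ln \ell}.\tag{1}$$

The next lemma is a coarse-graining argument of a kind familiar from first-passage percolation [9]. Unlike the estimate in [7, Remark 2.7], it does not depend on the lengths of the actions.

**Lemma 3.1.** *Let $I$ be oriented with $k$ actions, and let $\psi:I^N\to\mathbb R$. Put*
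$$M_K=\mathbb E\max_{w_1,\dots,w_K\in I^N}\Big(g(0,w_1\cdots w_K)+\sum_{j=1}^K\psi(w_j)\Big).$$
*Then $|M_K/K-M_1|\le C\sqrt{kN\ln(N+1)}$ for all $K\geq1$. In particular,*
$$\big|v(I)-\mathbb EV_N^I/N\big|\le C\sqrt{k\ln(N+1)/N}.\tag{2}$$

*Proof.* The set $D=\{\bar w:w\in I^N\}$ has at most $(N+1)^k$ elements. For $y\in D$, let $Z(x,y)$ be the maximum of $g(x,w)+\psi(w)$ over $w\in I^N$ with $\bar w=y$. Put $m=\max_{y\in D}\mathbb EZ(0,y)$. We have
$$M_K=\mathbb E\max_{y_1,\dots,y_K\in D}\ \sum_{j=1}^KZ(y_1+\dots+y_{j-1},y_j).$$
For fixed $y_1,\dots,y_K$, the summands use disjoint ranges of heights, so they are independent. By (1),
$$Km\le M_K\le Km+C\sqrt{KN\cdot K\ln|D|}.$$
Comparing this with the case $K=1$ proves the first claim. For (2), take $\psi=0$ and let $K\to\infty$. ∎

The two arguments in the next lemma appear in special cases in [7, Propositions 4.4 and 5.7].

**Lemma 3.2.** *Let $I$ be oriented with $k$ actions. Then $v(I)\ge s\,(1-F([0,s))^k)$ for $0<s\le1$. Consequently, for each $t<1$, the oriented sets with $v(I)\le t$ have a bounded number of actions. If $F(\{1\})=0$, then $v(I)<1$.*

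*Proof.* In the vertex model, collect payoffs on arrival. At each stage, inspect the actions in order of nondecreasing height, stopping at the first one that pays at least $s$. Play that action, or the last action if there is none.

No payoff is inspected twice. For edges this is clear. For vertices, those already inspected are no higher than the new position, while those inspected later are strictly higher. The stage payoffs are therefore i.i.d., and each is at least $s$ with probability $1-F([0,s))^k$. This gives the lower bound. The bound on $k$ follows by taking $s\in(t,1)$, since then $F([0,s))<1$.

Finally, Jensen's inequality and a sum over the $k^n$ words of length $n$ give
$$v(I)\le1+\lambda^{-1}\ln\Big(k\int e^{\lambda(x-1)}\,dF(x)\Big)\qquad(\lambda>0).$$
If $F(\{1\})=0$, the integral tends to $0$ as $\lambda\to\infty$. ∎

### 3.2 Limits of action sets

For oriented sets with the same number of actions, write $I_j\to I$ if there are projections $\phi_j$ of $I$ onto $I_j$ such that each nonzero element of $\langle I\rangle$ lies in only finitely many of the kernels. This is the convergence of marked abelian groups [13, Section 2.1]. Part (b) below extends [7, Theorem 4.1].

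**Proposition 3.3.**

(a) *Every sequence of pairwise non-isomorphic oriented sets with $k$ actions has a subsequence $I_j\to I$, where $I$ is oriented and $\dim I_j<\dim I$ for all $j$.*

(b) *If $I_j\to I$, then $v(I_j)\to v(I)$, uniformly in the distribution $F$ on $[0,1]$.*

(c) *Every oriented set of dimension $d\ge2$ is a limit of oriented sets of dimension $d-1$.*

*Proof.* (a) Label the actions of $I_j$, and let $\Lambda_j\subset\mathbb Z^k$ be the group of integer relations among them. Pass to a subsequence along which the indicator functions of the $\Lambda_j$ converge pointwise, to that of a subgroup $\Lambda$. The following properties pass from $\Lambda_j$ to $\Lambda$:

- if $nx\in\Lambda$ with $n\geq1$, then $x\in\Lambda$;
- $\Lambda$ contains no vector $e_i-e_{i'}$ with $i\ne i'$;
- $\Lambda$ contains no nonzero vector with nonnegative entries.

Thus $\mathbb Z^k/\Lambda$ is a free abelian group, and the image $I$ of the standard basis is an oriented set with $k$ actions. Since $\Lambda$ is finitely generated, $\Lambda\subset\Lambda_j$ for large $j$. The quotient maps $\phi_j:\mathbb Z^k/\Lambda\to\mathbb Z^k/\Lambda_j$ then show that $I_j\to I$. At most one of them is injective, because the $I_j$ are pairwise non-isomorphic. Discard it.

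(b) Fix $N$. For large $j$, the map $\phi_j$ is injective on the states reachable from $0$ in at most $N$ steps. Then $V_N^{I_j}$ and $V_N^I$ have the same law, whatever $F$ is. Apply (2) to both sets and let $N\to\infty$.

(c) The orienting vector can be chosen rational. We may therefore identify $\langle I\rangle$ with $\mathbb Z^d$ so that every action has positive last coordinate. Define
$$\phi_j(z)=(z_1+jz_d,z_2,\dots,z_{d-1})\in\mathbb Z^{d-1}.$$
This map is onto, and each nonzero $z$ lies in at most one kernel. For large $j$, the images of the actions are distinct and have positive first coordinate. Hence $\phi_j(I)\to I$. ∎

## 4 Strict dimensional lifting

We now prove Theorem 2.2. There is nothing to prove for an injective projection, so let $\phi$ be a non-injective projection of $I$ onto $J$. Choose $\iota:J\to I$ with $\phi(\iota(b))=b$ for all $b\in J$.

The idea is to run a dynamic program for $I$ that retains one state in each fibre of $\phi$, called the *survivor*. The payoffs at the survivors form a payoff field for $J$, and the other payoffs are independent of that field. Now take $r$ parallel lifts of one path. At each time at most one of them is at a survivor, so some lift consists almost entirely of unused payoffs. Occasionally these are all large, and we gain.

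### 4.1 Survivors

Retaining one history for each reduced state is known in decoding as per-survivor processing [15]. Here it replaces the cluster exploration of [1].

Fix $c\in[0,1]$ and an integer $B\ge1$. Let $\mathcal R$ be the set of states reachable from $0$ with actions in $J$, including $0$. Heights refer to an orienting vector $u$ of $J$. Only finitely many points of $\mathcal R$ lie below any given height.

A *route* to $z\in\mathcal R\setminus\{0\}$ is a pair $(x,w)$, where $x\in\mathcal R$, $w$ is a word over $I$ with $1\le|w|\le B$, and $x+\phi(\bar w)=z$. Every such $z$ has at least one route and at most $R=\sum_{j=1}^B|I|^j$ routes.

Set $T(0)=0$ and $s(0)=0$. By induction on the height, define
$$T(z)=\max_{(x,w)\text{ route to }z}\big\{T(x)+g(s(x),w)-c|w|\big\}.\tag{3}$$
The charge $c$ per step allows us to compare paths of different lengths. The survivor is $s(z)=s(x)+\bar w$, where $(x,w)$ is the first maximizing route in a fixed order. Let $S(z)$ be the set of points $s(x)+\bar w$ over all routes to $z$, and let $S(0)=\{0\}$. Thus $s(z)\in S(z)\subset\phi^{-1}(z)$.

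Finally, put $g'(z,b)=g(s(z),\iota(b))$ for $z\in\mathcal R$ and $b\in J$. By (3),
$$T(z+b)\ge T(z)+g'(z,b)-c.\tag{4}$$

**Lemma 4.1.** *The field $g'$ has the law of the payoff field of $J$ on $\mathcal R$. For each $\varepsilon\in(0,1)$ there are $\theta>0$ and i.i.d. Bernoulli($\theta$) variables $(\xi(z))_{z\in\mathcal R}$, independent of $g'$, such that $\xi(z)=1$ implies*
$$g(y,a)\ge1-\varepsilon\qquad\text{for all }y\in S(z)\setminus\{s(z)\}\text{ and }a\in I.$$

*Proof.* By induction, $T(z)$, $s(z)$ and $S(z)$ depend only on the payoffs in the fibres over points of $\mathcal R$ strictly lower than $z$. The fibre over $z$ is infinite. We can therefore choose, as a fixed function of $s(z)$ and $S(z)$, distinct points $s_0(z),\dots,s_R(z)$ of this fibre that include all of $S(z)$ and satisfy $s_0(z)=s(z)$.

Reveal the fibres one at a time, in order of nondecreasing height. Given the fibres revealed before that of $z$, the points $s_i(z)$ are known, and the vectors $g(s_i(z),\cdot)$ are independent copies of $g(0,\cdot)$. Hence the whole family
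$$\big(g(s_i(z),\cdot)\big)_{z\in\mathcal R,\ 0\le i\le R}$$
is i.i.d. The field $g'$ uses only the index $i=0$. Let $\xi(z)$ be the indicator that $g(s_i(z),a)\ge1-\varepsilon$ for all $1\le i\le R$ and $a\in I$. This event has positive probability, because $1$ is in the support of $F$. ∎

**Lemma 4.2.** *Suppose that, for infinitely many $n$, we are given a random state $z_n$ reachable from $0$ in $n$ steps of $J$. If $\limsup_n\mathbb ET(z_n)/n>0$, then $v(I)>c$.*

*Proof.* Unwinding (3) gives $T(z_n)=g(0,w)-c|w|$ for a word $w$ over $I$ with $\phi(\bar w)=z_n$. Comparing heights gives $|w|\le\kappa n$, where $\kappa=\max_{b\in J}u\cdot b\,/\min_{b\in J}u\cdot b$. Therefore
$$\frac{T(z_n)}n\le\frac1n\max_{0\le\ell\le\kappa n}\big(V^I_\ell-c\ell\big).$$
If $v(I)\le c$, the right side is bounded and tends to $0$ almost surely. This contradicts the hypothesis. ∎

Sum (4) along an optimal $n$-step path for $g'$. Its endpoint $z_n$ satisfies $\mathbb ET(z_n)\ge\mathbb EV_n^J-cn$. By Lemma 4.2, $v(I)>c$ whenever $0\le c<v(J)$. This proves that $v(J)\le v(I)$.

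### 4.2 A criterion for strict gain

From now on, assume that $v(J)<1$, and set
$$c=v(J),\qquad\delta=\frac{1-c}2,\qquad r=\lceil6/\delta\rceil .$$
In a payoff field for $J$, take the first optimal word of length $KN$ from $0$, in a fixed order. Cut it into $K$ *blocks* of length $N$. Call a block *poor* if it earns at most $(1-\delta)N$. Payoffs are nonnegative, so $V_{KN}^J\ge(1-\delta)N\,(K-\#\{\text{poor blocks}\})$. For every $N$ we obtain
$$\liminf_{K\to\infty}\frac{\mathbb E\,\#\{\text{poor blocks}\}}K\ge1-\frac c{1-\delta}\ge\delta.\tag{5}$$

**Definition 4.3.** Let $L\geq1$. A word $w$ over $J$ is *$L$-splittable* for $\phi$ if there are words $\rho_1,\dots,\rho_r$ and $\gamma$ over $I$ such that:

- $1\le|\rho_i|\le L$ for all $i$, and $\big||\gamma|-|w|\big|\le L$;
- the sums $\bar\rho_1,\dots,\bar\rho_r$ are pairwise distinct;
- $\phi(\bar\rho_i+\bar\gamma)=\bar w$ for all $i$.

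**Lemma 4.4.** *Let $N\ge3rL$. If*
$$\limsup_{K\to\infty}\frac1K\,\mathbb E\,\#\{\text{poor $L$-splittable blocks}\}>0,$$
*then $v(I)>v(J)$.*

*Proof.* Use the construction of Section 4.1 with $B=N+2L$ and $\varepsilon=1/r$. Form the blocks in the field $g'$.

Consider a poor $L$-splittable block $w$ that starts at $x$. Choose $\rho_1,\dots,\rho_r$ and $\gamma$ as a fixed function of $w$. The points
$$y_t=x+\phi\big(\bar\rho_i+\bar\gamma(t)\big),\qquad0\le t<|\gamma|,$$
belong to $\mathcal R$ and do not depend on $i$. Call the block *lucky* if $\xi(y_t)=1$ for all $t$. These points are determined by $g'$. So, given $g'$, the block is lucky with probability at least $\theta^{N+L}$.

Suppose that it is lucky. For each $t$, the $r$ points $s(x)+\bar\rho_i+\bar\gamma(t)$ are distinct elements of $S(y_t)$. At most one of them equals $s(y_t)$. At the others, every action pays at least $1-1/r$. Summing over $t$ and averaging over $i$, we find an index $i$ with
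$$g(s(x),\rho_i\gamma)\ge(1-1/r)^2|\gamma|\ge(1-2/r)N-L.$$
The pair $(x,\rho_i\gamma)$ is a route to $x+\bar w$. Using $3L\le N/r$ and $3/r\le\delta/2$, we deduce from (3) that
$$\begin{aligned}T(x+\bar w)-T(x)&\ge(1-2/r)N-L-c(N+2L)\\&\ge(1-\delta/2)N-cN\\&\ge g'(x,w)-cN+\delta N/2.\end{aligned}$$
The last step uses that the block is poor.

For every other block, (4) gives the same final bound without the term $\delta N/2$. Summing over the blocks, the endpoint $z_{KN}$ of the optimal word satisfies
$$\mathbb ET(z_{KN})\ge\big(\mathbb EV^J_{KN}-cKN\big)+\frac{\delta N}2\,\theta^{N+L}\,\mathbb E\,\#\{\text{poor $L$-splittable blocks}\}.$$
The first term is $o(K)$, and $\theta$ does not depend on $K$. Lemma 4.2 gives $v(I)>c$. ∎

### 4.3 Most blocks can be split

An optimal path might conceivably use so few different actions that its blocks cannot be split. To exclude this, we first treat a special case.

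**Lemma 4.5.** *Let $A\subset\mathbb Z^d$ be oriented with $v(A)<1$. If $a\in\mathbb Z^d$ lies outside the linear span of $A$, then $v(A\cup\{a\})>v(A)$.*

*Proof.* Put $J=A$ and $I=A\cup\{a\}$, so that $I$ is oriented and $\langle I\rangle=\langle A\rangle\oplus\mathbb Za$. For $b\in A$, let $\phi_b$ be the projection that fixes $A$ and sends $a$ to $b$. With $r$ as in Section 4.2, take $L=r$ and $N=\max(3r^2,r|A|)$.

Every block contains some letter $b$ at least $r$ times. It is then $L$-splittable for $\phi_b$: take $\rho_i=a^ib^{r-i}$, and obtain $\gamma$ by deleting $r$ copies of $b$ from the block. By (5) and the finiteness of $A$, the hypothesis of Lemma 4.4 holds for at least one $\phi_b$. ∎

*Proof of Theorem 2.2.* It remains to check the hypothesis of Lemma 4.4 for an arbitrary non-injective $\phi$. Put $k=|J|$, and call a subset $A\subset J$ *full* if it spans the same vector space as $J$.

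*Step 1: a sufficient condition for splitting.* Write a nonzero element of $\ker\phi$ as $\bar\alpha-\bar\beta$, where $\alpha$ and $\beta$ are nonempty words over $I$. Let $h=\phi(\bar\alpha)=\phi(\bar\beta)$. A full set generates a subgroup of finite index in $\langle J\rangle$. After replacing $\alpha$ and $\beta$ by powers with a common exponent, we may thus assume that for every full $A$,
$$h=\sum_{b\in A}n_{A,b}\,b\qquad\text{with }n_{A,b}\in\mathbb Z.$$
Set
$$L=r\max\Big(|\alpha|,\ |\beta|,\ \max_{A\text{ full}}\sum_{b\in A}|n_{A,b}|\Big),$$
and take $N\ge\max(3rL,kL)$. For $w\in J^N$, let $A(w)$ be the set of letters that occur at least $L$ times in $w$. It is nonempty.

If $A=A(w)$ is full, then $w$ is $L$-splittable. Indeed, the words $\rho_i=\alpha^i\beta^{r-i}$ have distinct sums, all with image $rh$. Change the number of occurrences of each $b\in A$ in $w$ by $-rn_{A,b}$. The choice of $L$ makes this possible, and the length changes by at most $L$. The resulting word has sum $\bar w-rh$, and we let $\gamma$ be its image under $\iota$.

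Call $w$ *thin* if $A(w)$ is not full. By (5), it suffices to prove that
$$\lim_{N\to\infty}\ \limsup_{K\to\infty}\frac1K\,\mathbb E\,\#\{\text{thin blocks}\}=0.\tag{6}$$
If $\dim J=1$, there are no thin words. Assume therefore that $\dim J\ge2$.

*Step 2: thin words earn too little.* Let $c'$ be the largest value of a nonempty, non-full subset of $J$. For such a subset $A$, choose $a\in J$ outside its span. Since $v(A)\le c<1$, Lemma 4.5 gives $v(A)<v(A\cup\{a\})\le c$. Hence $c'<c$.

Let $\Delta\geq0$ be the maximum of $V_n^A(x)-c'n$ over all such $A$, all $0\le n\le N$, and all $x$ reachable from $0$ in at most $N$ steps of $J$. This is a maximum of polynomially many $N$-concentrated variables. By (1) and (2), $\mathbb E\Delta=O(\sqrt{N\ln N})$.

A thin word $w$ has fewer than $kL$ letters outside $A(w)$. These letters cut it into at most $kL$ words over $A(w)$. Consequently,
$$g(0,w)\le c'N+kL(\Delta+1).$$

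*Step 3: counting thin blocks.* Let $\psi(w)=(c-c')N$ for thin words and $\psi(w)=0$ otherwise. By Step 2,
$$\max_{w\in J^N}\big(g(0,w)+\psi(w)\big)\le cN+|V_N^J-cN|+kL(\Delta+1).$$
The expectation of the right side is $cN+o(N)$. Apply Lemma 3.1 to $J$ and $\psi$, and bound $M_K$ from below using the optimal word. Uniformly in $K$, we get
$$\frac{\mathbb EV^J_{KN}}K+(c-c')N\,\frac{\mathbb E\,\#\{\text{thin blocks}\}}K\le cN+o(N).$$
The first term tends to $cN$ as $K\to\infty$. Dividing by $(c-c')N$ proves (6). ∎

## 5 Proof of the well-ordering theorem

**Lemma 5.1.** *Let $(I_j)$ be pairwise non-isomorphic oriented sets with $\sup_jv(I_j)<1$. There is an oriented set $I$ such that, along a subsequence,*
$$\dim I_j<\dim I,\qquad v(I_j)<v(I),\qquad v(I_j)\to v(I).$$

*Proof.* By Lemma 3.2, we may assume that the number of actions is constant. Apply Proposition 3.3(a) and (b), and then Theorem 2.2. ∎

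*Proof of Theorem 2.3.* (1) If either assertion failed, there would be pairwise non-isomorphic oriented sets with $1>v(I_1)\ge v(I_2)\ge\cdots$. By Lemma 5.1, a subsequence of these values would converge to a limit larger than all its terms. This is impossible.

(2) Let $t<1$ be an accumulation point of $\mathcal V_d$. Choose distinct values $v(I_j)\to t$ in $\mathcal V_d$, with $\dim I_j\ge d$. Lemma 5.1 gives $t=v(I)$ with $\dim I\ge d+1$.

Conversely, let $t=v(I)<1$ with $\dim I\ge d+1$. By Proposition 3.3(b) and (c), $t$ is the limit of the values of oriented projections $I_j$ of $I$ of dimension $\dim I-1$. Theorem 2.2 gives first $v(I_j)\le t<1$, and then $v(I_j)<t$. So $t$ is an accumulation point of $\mathcal V_d$.

The same approximation, by induction on the dimension, shows that the one-dimensional values are dense in $\mathcal V$. Since $\mathcal V_2\subset\mathcal V$, the set $\mathcal V$ is closed in $[0,1)$.

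(3) For any $F$, let $\tau$ be the order type of $\mathcal V$, and let $(t_\alpha)_{\alpha<\tau}$ be its increasing enumeration. As $\mathcal V$ is closed in $[0,1)$, we have $t_\lambda=\sup_{\alpha<\lambda}t_\alpha$ for every limit ordinal $\lambda<\tau$. Hence $\alpha\mapsto t_\alpha$ is a homeomorphism from $\tau$, with the order topology, onto $\mathcal V$.

For $d\ge1$, the $d$-th derived set of an ordinal consists of its elements of the form $\omega^d\beta$ with $\beta\ge1$. Part (2) therefore gives
$$\mathcal V_{d+1}=\{t_\alpha:\ \alpha=\omega^d\beta<\tau,\ \beta\ge1\}.\tag{7}$$
If $\tau>\omega^\omega$, then $t_{\omega^\omega}$ lies in every $\mathcal V_d$, which contradicts the finiteness in (1). Thus $\tau\le\omega^\omega$.

Now suppose that $F(\{1\})=0$. By Lemma 3.2, all oriented sets have value less than $1$, so every $\mathcal V_{d+1}$ is nonempty. Then (7) gives $\tau>\omega^d$ for all $d$, and hence $\tau=\omega^\omega$. ∎

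## 6 The preorder in dimension 1

In this section, payoffs are Bernoulli($p$) on the vertices, and $q=1-p$. Theorem 2.2 will handle $p$ in a compact subset of $(0,1)$. The next two lemmas handle the endpoints.

**Lemma 6.1.** *If $I\subset\mathbb N_+$ and $m=\max I$, then $v^I(p)\le\min(mp,\ 1-q^m/m)$.*

*Proof.* An $n$-step path from $0$ stays in $[0,mn]$, which gives the first bound. It also collects a payoff in every interval $[im,(i+1)m)$ contained in $[0,n)$. Each such interval consists entirely of zeros with probability $q^m$, which gives the second bound. ∎

**Lemma 6.2.** *For every $m\ge1$ there are $\eta\in(0,1/2)$ and $b_0$ with the following property. If $a<b$ are coprime positive integers and $b\ge b_0$, then*
$$v^{\{a,b\}}(p)>mp\quad\text{for }0<p\le\eta,\qquad v^{\{a,b\}}(p)>1-q^m/m\quad\text{for }0<q\le\eta.$$

*Proof.* The kernel of $(x,y)\mapsto ax+by$ is generated by $(b,-a)$. For $b\ge4m+3$, this map is therefore injective on the strip $|x-y|\le2m+1$. It suffices to construct good paths with steps $e_1,e_2$ in that strip, equipped with i.i.d. payoffs. This problem does not depend on $a$ or $b$.

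*Small $p$.* Let $n=2m+1$. On its way from $(jn,jn)$ to $((j+1)n,(j+1)n)$, a path can visit any chosen vertex of $(jn,jn)+[0,n)^2$. Hence the value is at least $(1-q^{n^2})/(2n)$. As $p\to0$, this is asymptotic to $(m+\frac12)p$.

*Small $q$.* Let $W=m+1$. Call $x+y$ the time, and restrict $x-y$ to $\{0,\dots,2W-1\}$. The conditions $x-y\in\{2\ell,2\ell+1\}$, for $0\le\ell<W$, define $W$ disjoint zigzag paths, which we call lanes.

Divide time into windows of length $2W$, and call a window *clean* if it contains no zero. Within a clean window, the token can move from any lane to any other at no loss. During each maximal run of unclean windows, it follows a lane with the fewest zeros. A possible initial run is almost surely finite and can be ignored.

A loss can then occur only in a run that contains at least $W$ zeros. If a window belongs to such a run, the windows within distance $W$ of it contain at least $W$ zeros. Indeed, they either include the whole run or include at least $W$ unclean windows. They contain at most $2W^2(2W+1)$ vertices, so this event has probability at most $C_mq^W$, where $C_m$ depends only on $m$. The value is thus at least $1-C_mq^{m+1}$. ∎

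*Proof of Theorem 2.4.* It is enough to pass to a subsequence with the following property: for each $i$, we have $v^{I_j}>v^{I_i}$ on $(0,1)$ for all sufficiently large $j$. The increasing subsequence can then be chosen recursively. In both cases below, once $i$ is fixed, we put $m=\max I_i$.

*Case 1: $|I_j|\to\infty$ along a subsequence.* Lemma 3.2 gives $v^{I_j}(p)\ge1-q^{|I_j|}$. We have $1-q^{m+1}>mp$ for small $p>0$, and $1-q^{m+1}>1-q^m/m$ for small $q>0$. On the remaining compact interval, $q^{|I_j|}<q^m/m$ for large $j$. Lemma 6.1 concludes this case.

*Case 2: $|I_j|$ is constant along a subsequence.* By Proposition 3.3(a), we may assume that $I_j\to I$ with $\dim I\ge2$. Choose two linearly independent actions of $I$. Their images in $I_j$ are proportional to a coprime pair $a_j<b_j$. We have $b_j\to\infty$, since otherwise a fixed nonzero combination of the two actions would lie in infinitely many kernels. By Lemmas 6.1 and 6.2, for large $j$,
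$$v^{I_j}\ge v^{\{a_j,b_j\}}>v^{I_i}\qquad\text{on }(0,\eta]\cup[1-\eta,1).$$

On $[\eta,1-\eta]$, Lemma 6.1 gives $v^{I_i}<1$, and so Theorem 2.2 gives $v^{I_i}<v^I$. By (2), both functions are uniform limits of polynomials in $p$. Their difference therefore has a positive minimum on this interval. Since $v^{I_j}\to v^I$ uniformly by Proposition 3.3(b), we get $v^{I_j}>v^{I_i}$ there for large $j$.

The final assertion follows because proportional sets are equivalent for $\preceq$, and all values agree at $p=0$ and at $p=1$. ∎

## 7 Connection with last-passage and oriented percolation

Let $E_d=\{e_1,\dots,e_d\}$. Its value is the point-to-level constant of standard directed LPP. In terms of the shape function $\mu$, it equals $\mu(1,\dots,1)/d$ [7, Proposition 6.1].

**Corollary 7.1.** *Let $d\ge2$, and let $(t_\alpha)$ be the increasing enumeration of $\mathcal V$. If $v(E_d)<1$, then $v(E_d)=t_{\omega^{d-1}}$. If $v(E_d)=1$, then $\mathcal V_d$ is empty.*

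*Proof.* An action set of dimension at least $d$ contains a subset isomorphic to $E_d$, so its value is at least $v(E_d)$. This proves the second claim. If $v(E_d)<1$, it also shows that $v(E_d)=\min\mathcal V_d$, and (7) identifies this minimum. ∎

In particular, when the planar LPP constant is less than $1$, it is the smallest accumulation point of the values of one-dimensional PMDPs.

For Bernoulli($p$) edge payoffs, $v(E_2)=1$ exactly when $p\ge p_c$, where $p_c$ is the threshold of oriented bond percolation on the square lattice [7, Proposition 4.3]. Combining this with Corollary 7.1 and Theorem 2.3(2) gives a description of $p_c$ that mentions only the line.

**Corollary 7.2.** *Consider Bernoulli($p$) edge payoffs with $0<p<1$. The values of the nonempty finite subsets of $\mathbb N_+$ have an accumulation point in $[0,1)$ if and only if $p<p_c$.*

For $p_c\le p<1$, the order type of $\mathcal V$ is thus at most $\omega$. The hypothesis of Theorem 2.3(3) therefore cannot be dropped.

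## 8 Perspectives

We close with questions on multiplicities (Point 1), on the size of the gaps (Point 2) and on the scope of the result (Point 3).

1. Theorem 2.3 allows finitely many non-isomorphic action sets to share a value. Is the value injective on isomorphism classes for a generic $F$? For such an $F$, with no atom at its maximum, oriented PMDPs would be classified by the ordinals below $\omega^\omega$.
2. The gain in Lemma 4.4 is positive but extremely small, and the compactness argument gives no explicit gap above a given value. How many values lie below $v(E_2)-\varepsilon$ as $\varepsilon\to0$?
3. Our proofs use bounded payoffs. Does the order type remain $\omega^\omega$ for exponential or Gaussian payoffs, and which tail condition is needed?
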